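\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\CPTP}{\mathsf{CPTP}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\CReg}{\operatorname{CReg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Coherent Swap Regret without the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Coherent swap regret measures what a learner who plays $d$-dimensional quantum states could have gained by passing all of them through one completely positive trace-preserving (CPTP) map. Sarkar proved the bound $O(\sqrt{dT\log d})$ and stated that it is optimal for $T\gtrsim d\log d$.

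Our main result is the bound $O(\sqrt{dT})$, against all CPTP deviations and arbitrary noncommuting payoff effects. The optimality statement therefore needs correction. We show that the minimax rate, for every dimension and horizon, is
\[
\Theta\Bigl(\min\Bigl\{T,\ \frac{T\log\log(8d)}{\log(2T)},\ \sqrt{dT}\Bigr\}\Bigr).
\]
The algorithm plays a fixed point of a learned channel. Its regularizer has range $O(d)$, and we require curvature only as seen from that fixed point. The key estimate is a \emph{Splitting Lemma}: the square root of a fixed state is the sum of a low-rank part that barely spreads under the channel and a part dominated by an operator of small trace. As an application, $O(\max_i d_i/\eps^2)$ rounds of decentralized play give an $\eps$-approximate separable quantum correlated equilibrium.
\end{abstract}

\maketitle

\section{Introduction}

A player who holds a quantum register can process it before using it. A learning rule that is stable against this move must compete with every channel applied to its own past play. In round $t$ the learner chooses a state $\rho_t$ on $\C^d$ and then observes a payoff effect $0\preceq G_t\preceq I$. Following Sarkar \cite{Sarkar}, its \emph{coherent swap regret} is
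\[
\CReg_T=\sup_{\Lambda\in\CPTP(d)}\sum_{t=1}^T\Tr\bigl[G_t(\Lambda(\rho_t)-\rho_t)\bigr].
\]

Sarkar obtains $\CReg_T=O(\sqrt{dT\log d})$ by learning a channel with the entropy of its Choi state as regularizer, and playing a fixed point. Suitably scaled, that regularizer has range $2d\log d$. Its Bregman divergence between $\Lambda'$ and $\Lambda$ controls $\norm{\Lambda'(\rho)-\Lambda(\rho)}_1^2$ for \emph{every} state $\rho$. The learner needs this control only when $\Lambda(\rho)=\rho$. Our main technical step is to obtain it, in the form needed for learning, from a regularizer of range $O(d)$.

\subsection{The problem solved}

Problem~1.1 of \cite{Sarkar} asks for the optimal dependence of coherent swap regret on $d$ and $T$. Let
\[
\mathfrak R_T(d)=\inf_{\mathcal A}\sup_{G_{1:T}}\E\,\CReg_T,
\]
where $\mathcal A$ ranges over possibly randomized learners.

\begin{theorem}[Minimax coherent swap regret]\label{thm:main}
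There are universal constants $c,C>0$ such that, for all $d\ge2$ and $T\ge1$,
\[
c\,r(d,T)\le\mathfrak R_T(d)\le C\,r(d,T),\qquad
r(d,T)=\min\Bigl\{T,\ \frac{T\log\log(8d)}{\log(2T)},\ \sqrt{dT}\Bigr\}.
\]
A deterministic learner attains the upper bound on every payoff sequence. The lower bound holds even for diagonal effects and deterministic measurement-and-preparation deviations.
\end{theorem}

This improves the upper bound of \cite[Theorem~5.3]{Sarkar}. It also shows that the lower bound $\Omega(\sqrt{dT\log d})$ of \cite[Theorem~5.7]{Sarkar} is false as stated. That bound is derived from a theorem of Ito \cite{Ito}, which concerns a learner that commits to a single action in each round against an adaptive adversary. Diagonal quantum states correspond instead to a learner that is charged for its \emph{distributions}, and Ito's theorem does not cover that model.

\subsection{Why channels are harder than stochastic matrices}

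For a Markov chain, the idea behind the saving is simple. A row is expensive to regularize only when it is spread over many states. If such a row carries large stationary mass, the mass it spreads must come back, so many states feed into it. Only a few rows can be fed in this way.

Three further obstacles arise for channels. First, there are no rows or trajectories, and the eigenbasis of $\rho_t$ moves. Second, the unnormalized Choi matrix of a classical channel has eigenvalues at most $1$, whereas a unitary channel has the eigenvalue $d$. These large eigenvalues contribute another $d\log d$ to the entropy range. Third, a state can be a superposition of cheap and expensive inputs, and the interference terms must be controlled. We know of no reduction from the CPTP problem to its diagonal case.

\subsection{Main contributions}

\begin{enumerate}[leftmargin=2em]
\item We construct an explicit regularizer on channels with range $O(d)$ and prove a curvature inequality at every fixed state (Theorem~\ref{thm:curv}). It gives coherent swap regret $O(\sqrt{dT}+d\log^{3/4}d)$ (Theorem~\ref{thm:upper}). This is the main contribution.
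\item We complete the rate with two supporting arguments: a known tree algorithm for short horizons, and a diagonal lower bound proved here in full.
\item We remove the logarithm from the number of rounds that suffice to learn separable quantum correlated equilibria (Corollary~\ref{cor:eq}).
\end{enumerate}

\subsection{Relation to prior work}

Lin, Piliouras, Sim, and Varvitsiotis \cite{LPSV} connected regret against CPTP maps to quantum correlated equilibrium. To our knowledge, Sarkar's bound is the best previous one for long horizons. We reuse his observation that the partial trace of the Choi matrix controls second moments. Bansal et al.\ \cite{Bansal} bound external regret over sets of channels. The $O(n\sqrt T)$ linear swap regret of Anagnostides et al.\ \cite{AFFLS} for $n$-dimensional convex bodies gives $O(d^2\sqrt T)$ here.

Playing a fixed point of a learned deviation is the method of Blum and Mansour \cite{BM}, who proved the classical $O(\sqrt{dT\log d})$ bound, and of Gordon, Greenwald, and Marks \cite{GGM}. Dagan, Daskalakis, Fishelson, and Golowich \cite{DDFG} and Peng and Rubinstein \cite{PR} separated distributions from sampled actions. Lemma~\ref{lem:tree} is their algorithm, run on quantum states. For long horizons their lower bounds reach $\sqrt{dT}$ up to factors $\operatorname{polylog}d$ and $d^{o(1)}$, respectively. Lemma~\ref{lem:lower} follows their plan of traversing a tree, with payoffs that increase along the current path as in \cite{DDFG}.

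Choosing weights by a log-determinant objective goes back to optimal design \cite{KW}, and barriers with optimized weights appear in Lee and Sidford \cite{LS}. The projection in the Splitting Lemma is akin to the smoothing of max-relative entropy \cite{Datta}.

\section{Preliminaries}

We write $\norm{\cdot}$ and $\norm{\cdot}_2$ for the operator and Hilbert--Schmidt norms. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants that may change from line to line. Numbered constants are fixed.

\subsection{Unnormalized Choi representation}

For a linear map $\Lambda$ on $d\times d$ matrices, put $K_\Lambda=\sum_{i,j}\Lambda(|i\rangle\langle j|)\ot|i\rangle\langle j|$. The map is a channel exactly when $K_\Lambda\succeq0$ and $\Tr_{\rm out}K_\Lambda=I$, and every channel has a fixed state \cite{Watrous}. For a $d\times d$ matrix $Z$, let $\widehat Z=I\ot\overline Z$, where the bar is entrywise conjugation. This operation preserves products, adjoints and order, and
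\begin{equation}\label{eq:choi}
\Tr_{\rm in}(K_\Lambda\widehat Z)=\Lambda(Z^*).
\end{equation}

\subsection{Standard inequalities}

For $a\succ0$ and Hermitian $\delta$, the second derivative of $\Tr(a\log a)$ in direction $\delta$ is
\[
q_a(\delta)=\int_0^\infty\Tr\bigl[((a+uI)^{-1}\delta)^2\bigr]\,du=\sum_{i,j}\frac{|\delta_{ij}|^2}{m(a_i,a_j)}.
\]
The sum is taken in an eigenbasis of $a$, and $m$ is the logarithmic mean, so $\sqrt{xy}\le m(x,y)\le(x+y)/2$. We use four known facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item \emph{Pinching.} If $Y\succeq0$ and $p_1,\dots,p_k$ are mutually orthogonal projections with sum $p$, then $pYp\preceq k\sum_ip_iYp_i$.
\item \emph{Kadison's inequality} \cite{Kadison}. For a channel $\Lambda$ and Hermitian $Y$, the adjoint map satisfies $\Lambda^*(Y)^2\preceq\Lambda^*(Y^2)$.
\item \emph{Data processing} \cite{Petz}. For a channel $\mathcal N$ between matrix algebras, $q_{\mathcal N(a)}(\mathcal N(\delta))\le q_a(\delta)$. The left side is computed on the support of $\mathcal N(a)$.
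\item \emph{Matrix multiplicative weights} \cite{AK}. On any $M$ effects $H_1,\dots,H_M$ on $\C^d$, a deterministic online learner earns at least $\lambda_{\max}(\sum_iH_i)-2\sqrt{M\log d}$.
\end{enumerate}

\section{Algorithm: reweighted fixed-point Choi descent}

Let $h_*$ be the least power of $4$ that is at least $\max\{4,\log_2d\}$. Then $d\le2^{h_*}$ and $h_*\le4\log_2d$. The \emph{scales} are $h=4,16,64,\dots,h_*$, and sums over $h$ run over the scales. Set
\[
s_h=2^{-12h},\qquad\beta_h=\sqrt h\,\log h,\qquad g_h(x)=\int_{s_h}^h\log(1+x/u)\,du.
\]
For $x\ge0$,
\begin{equation}\label{eq:gprime}
0\le g_h'(x)=\log\frac{h+x}{s_h+x}\le\min\{9h,\ \log(1+h/x)\}.
\end{equation}
For an input weight $a\succ0$, define the truncated entropy
\[
\mathcal E_h(a,\Lambda)=\Tr g_h\bigl(\widehat a^{1/2}K_\Lambda\widehat a^{1/2}\bigr)=\Tr g_h\bigl(K_\Lambda^{1/2}\,\widehat a\,K_\Lambda^{1/2}\bigr).
\]
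The two matrices have the same spectrum and have trace $\Tr a$. Hence $0\le\mathcal E_h(a,\Lambda)\le9h\Tr a$.

The weights are optimized along with the channel. Let $\mathcal Z$ be the set of tuples $z=(w,(b_h)_h)$ of $d\times d$ matrices with $w\succeq I$ and $0\prec b_h\preceq2I$. Put
\[
a_h=b_h+\frac wh,\qquad\varphi(x)=\sum_{l=1}^{h_*}\frac1{l^2}\,\frac{x}{x+2^l},
\]
and
\begin{align*}
\psi(\Lambda,z)={}&\Tr[\Lambda(w)\varphi(w)]-2\Tr(w\log w)\\
&+\sum_hh^{-3/4}\Bigl[\beta_h(\log\det b_h-\Tr b_h)-\mathcal E_h(a_h,\Lambda)\Bigr].
\end{align*}
The regularizer is $\Psi(\Lambda)=\max_{z\in\mathcal Z}\psi(\Lambda,z)$.

\begin{lemma}[Convex-concave structure]\label{lem:saddle}
The function $\psi$ is convex in $\Lambda$ and concave in $z$.
\end{lemma}

\begin{proof}
Convexity in $\Lambda$ follows from concavity of $\log\det$. For concavity, differentiate twice in a direction $(\delta,(\delta_h)_h)$.

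Fix $\lambda>0$, and let $R=(w+\lambda I)^{-1}$, $Y=\lambda R\delta R$ and $Y'=\Lambda^*(Y)$. Since $\lambda R^2\preceq R$, we have $Y^2\preceq\lambda R\delta R\delta R$. By (F2), the second derivative of $\Tr[\Lambda(w)(I-\lambda R)]$ satisfies
\begin{align*}
2\Tr[\Lambda(\delta)Y]-2\lambda\Tr[\Lambda(w)R\delta R\delta R]
&\le2\Tr(\delta Y')-2\Tr(wY'^2)\\
&\le\sum_{i,j}\frac{|\delta_{ij}|^2}{w_i+w_j}\le\tfrac12q_w(\delta).
\end{align*}
The middle inequality completes the square in an eigenbasis of $w$. As $\sum_ll^{-2}\le2$, the first line of $\psi$ has second derivative at most $-q_w(\delta)$.

The matrix $K_\Lambda^{1/2}\widehat aK_\Lambda^{1/2}$ is the image of $\overline a$ under a channel. The second derivative of $-\Tr g_h$ is the integral defining $q$, restricted to $[s_h,h]$. Apply (F3) to this channel, and then to the partial trace $x\oplus y\mapsto x+y$. The second derivative of $-\mathcal E_h(a_h,\Lambda)$ is at most
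\[
q_{a_h}(\delta_h+\delta/h)\le q_{b_h}(\delta_h)+\frac{q_w(\delta)}h\le2\Tr[(b_h^{-1}\delta_h)^2]+\frac{q_w(\delta)}h,
\]
where we used $m(x,y)\ge xy/2$ for $x,y\le2$. The log-determinant absorbs the first term, since $\beta_h\ge2$. The term $-q_w(\delta)$ absorbs the second, since $\sum_hh^{-7/4}\le1$.
\end{proof}

\begin{lemma}[Range of the regularizer]\label{lem:range}
For every channel, $-C_0d\le\Psi(\Lambda)\le2d$. The maximum is attained in a compact convex set $\mathcal Z_0\subset\mathcal Z$ that does not depend on $\Lambda$.
\end{lemma}

\begin{proof}
Since $0\le\varphi\le2$ and $\mathcal E_h\ge0$,
\[
\psi(\Lambda,z)\le\psi_0(z):=2\Tr(w-w\log w)+\sum_hh^{-3/4}\beta_h(\log\det b_h-\Tr b_h)\le2d.
\]
At $w=I$ and $b_h=I/h$,
\[
\psi(\Lambda,z)\ge-d\sum_hh^{-3/4}\bigl[\beta_h(\log h+1)+18\bigr]\ge-C_0d,
\]
because $\sum h^{-1/4}\log^2h$ converges over the powers of $4$. Take $\mathcal Z_0=\{z\in\mathcal Z:\psi_0(z)\ge-C_0d\}$.
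\end{proof}

\medskip
\noindent\textbf{Reweighted fixed-point Choi descent.} Fix $\eta>0$. In round $t$:
\begin{enumerate}[leftmargin=2em]
\item Find a saddle point $(\Lambda_t,z_t)$ of
\[
\mathcal L_t(\Lambda,z)=\eta\sum_{i<t}\Tr\bigl[G_i(\Lambda(\rho_i)-\rho_i)\bigr]-\psi(\Lambda,z),
\]
maximizing over channels and minimizing over $\mathcal Z_0$.
\item Play any state $\rho_t$ with $\Lambda_t(\rho_t)=\rho_t$, and observe $G_t$.
\end{enumerate}
A saddle point exists by the two lemmas and the minimax theorem. By Lemma~\ref{lem:range}, $z_t$ maximizes $\psi(\Lambda_t,\cdot)$ over all of $\mathcal Z$.

\section{A self-contained curvature analysis at fixed points}

Throughout this section, fix a channel $\Lambda$, a state $\rho=\Lambda(\rho)$, and a maximizer $z=(w,(b_h)_h)$ of $\psi(\Lambda,\cdot)$. Note that
\begin{equation}\label{eq:floor}
ha_h\succeq w\succeq I.
\end{equation}
Let $\nabla_h$ be the gradient of $\mathcal E_h(\cdot,\Lambda)$ at $a_h$. With $Y_h=K_\Lambda^{1/2}\widehat a_hK_\Lambda^{1/2}$, it is given on Hermitian $\sigma$ by
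\begin{equation}\label{eq:grad}
\Tr(\nabla_h\sigma)=\Tr\bigl[g_h'(Y_h)K_\Lambda^{1/2}\widehat\sigma K_\Lambda^{1/2}\bigr].
\end{equation}
By \eqref{eq:gprime}, $0\preceq\nabla_h\preceq9hI$.

\begin{lemma}[Optimal weights]\label{lem:weights}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every scale, $\beta_hb_h^{-1}=\beta_hI+\nabla_h$.
\item Let $2\le n\le h_*$ be an integer and let $\lambda\ge2^{-n}$. If $0\preceq\sigma\preceq I$ and $\sigma\preceq\lambda\Lambda(w)$, then $\sigma\preceq108n^4\lambda w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A small decrease of $b_h$ is always feasible, so $\beta_h(b_h^{-1}-I)-\nabla_h\succeq0$. This forces $b_h\preceq I$. The constraint $b_h\preceq2I$ is therefore inactive, and the gradient vanishes.

(b) Let $R_l=(w+2^lI)^{-1}$. An increase of $w$ is always feasible, so
\[
\Lambda^*(\varphi(w))+\sum_{l=1}^{h_*}\frac{2^l}{l^2}R_l\Lambda(w)R_l\preceq2I+2\log w+\sum_hh^{-7/4}\nabla_h\preceq7I+2\log w.
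\]
Every term on the left is positive semidefinite, so each one obeys this bound. For $1\le l\le n$, let $p_l$ be the spectral projection of $w$ for $[2^{l-1},2^l)$. Conjugating the bound on the $l$th term by $p_lR_l^{-1}$ gives
\[
p_l\Lambda(w)p_l\preceq l^22^{-l}\cdot4^{l+1}\cdot9l\,p_l\preceq72l^3wp_l.
\]
Thus $p_l\sigma p_l\preceq72n^3\lambda wp_l$. The spectral projection $p_{n+1}$ for $[2^n,\infty)$ satisfies $p_{n+1}\sigma p_{n+1}\preceq p_{n+1}\preceq\lambda wp_{n+1}$. Now (F1) gives $\sigma\preceq72(n+1)n^3\lambda w\preceq108n^4\lambda w$.
\end{proof}

Part (b) limits how quickly the channel can concentrate mass relative to $w$. The next lemma deduces that a stationary state also cannot spread much of its concentrated mass.

\begin{lemma}[Splitting]\label{lem:split}
For every integer $2\le n\le h_*$ there are matrices $E,F$ and a projection $P$ such that $\rho^{1/2}=E+F$, $\norm E_2\le1$, $\norm F_2\le1$, and
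\[
FF^*\preceq2^{-n/2}w,\qquad\rank E,\ \rank P\le2^n,\qquad\Tr[(I-P)\Lambda(EE^*)]\le C\frac{\log n}n.
\]
\end{lemma}

\begin{proof}
If $p$ is the point nearest to $x$ in a closed convex set, then every $y$ in that set satisfies
\begin{equation}\label{eq:pyth}
\norm{y-p}_2^2\le\norm{x-y}_2^2-\norm{x-p}_2^2.
\end{equation}
For $\lambda\ge2^{-n}$, let $\mathcal K_\lambda^N=\{Z\in\C^{d\times N}:ZZ^*\preceq\lambda w\}$, a closed convex set. Let $F_\lambda$ be the point of $\mathcal K_\lambda^d$ nearest to $\rho^{1/2}$, and put $E_\lambda=\rho^{1/2}-F_\lambda$. Taking $y=0$ in \eqref{eq:pyth} gives $\norm{E_\lambda}_2^2+\norm{F_\lambda}_2^2\le1$.

\emph{Rank.} The constraint is matrix convex and $Z=0$ is strictly feasible. The KKT conditions give $Y\succeq0$ with $E_\lambda=YF_\lambda$ and $Y(\lambda w-F_\lambda F_\lambda^*)=0$. If $\Pi$ projects onto the range of $Y$, then $\Pi F_\lambda F_\lambda^*\Pi=\lambda\Pi w\Pi\succeq\lambda\Pi$. Taking traces, $\rank E_\lambda\le\rank\Pi\le1/\lambda\le2^n$.

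\emph{One step of the channel.} Let $A_1,\dots,A_k$ be Kraus operators of $\Lambda$. Put $N=kd$ and $\mathcal U(Z)=[A_1Z,\dots,A_kZ]$. This is a linear Hilbert--Schmidt isometry with $\mathcal U(Z)\mathcal U(Z)^*=\Lambda(ZZ^*)$. Since $\rho$ is fixed, the polar decomposition gives
\[
\mathcal U(\rho^{1/2})=\rho^{1/2}V,\qquad V\in\C^{d\times N},\quad VV^*=I.
\]
The point of $\mathcal K_\lambda^N$ nearest to $\rho^{1/2}V$ is $F_\lambda V$. Indeed, $Z\in\mathcal K_\lambda^N$ implies $ZV^*\in\mathcal K_\lambda^d$, so
\[
\norm{\rho^{1/2}V-Z}_2\ge\norm{\rho^{1/2}-ZV^*}_2\ge\norm{E_\lambda}_2,
\]
with equality at $Z=F_\lambda V$.

Let $L=108n^4$. The operator $\Lambda(F_\lambda F_\lambda^*)$ has trace at most $1$ and is dominated by $\lambda\Lambda(w)$. By Lemma~\ref{lem:weights}(b), $\mathcal U(F_\lambda)\in\mathcal K_{L\lambda}^N$. Apply \eqref{eq:pyth} with $x=\rho^{1/2}V$, $y=\mathcal U(F_\lambda)$ and $p=F_{L\lambda}V$:
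\begin{equation}\label{eq:step}
\norm{\mathcal U(E_\lambda)-E_{L\lambda}V}_2^2\le\norm{E_\lambda}_2^2-\norm{E_{L\lambda}}_2^2.
\end{equation}

\emph{Choice of $\lambda$.} Consider $\lambda=2^{-n}L^j$ for integers $0\le j\le n/(2\log_2L)$. These values are at most $2^{-n/2}$. The right sides of \eqref{eq:step} telescope to at most $1$, so one of them is at most $2\log_2L/n$. For that $\lambda$, take $E=E_\lambda$ and $F=F_\lambda$, and let $P$ project onto the range of $E_{L\lambda}$. Then
\[
\Tr[(I-P)\Lambda(EE^*)]=\norm{(I-P)(\mathcal U(E_\lambda)-E_{L\lambda}V)}_2^2\le\frac{2\log_2L}n\le C\frac{\log n}n.\qedhere
\]
\end{proof}

\begin{lemma}[The weights cover the fixed state]\label{lem:cover}
For every scale, $\norm{a_h^{-1/2}\rho^{1/2}}\le C$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:split} with $n=\sqrt h$, and put $\sigma=EE^*$. By \eqref{eq:floor}, $\norm{a_h^{-1/2}F}^2\le h2^{-\sqrt h/2}\le C$. It remains to treat $E$.

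Write $K_\Lambda^{1/2}\widehat\sigma K_\Lambda^{1/2}=M_1+M_2$, where
\[
M_1=K_\Lambda^{1/2}(P\ot\overline\sigma)K_\Lambda^{1/2},\qquad M_2=K_\Lambda^{1/2}((I-P)\ot\overline\sigma)K_\Lambda^{1/2}.
\]
Both are positive semidefinite. By \eqref{eq:choi}, $\Tr M_2\le C\log n/n$, so $\Tr[g_h'(Y_h)M_2]\le C\beta_h$.

The matrix $M_1$ has trace at most $1$ and rank at most $4^n$. Also $M_1\preceq hY_h$, because $\sigma\preceq I\preceq ha_h$. Let $\Pi$ be the spectral projection of $Y_h$ for $[0,4^{-n}h^{-2}]$. Then $\Pi M_1\Pi$ has rank at most $4^n$ and norm at most $4^{-n}/h$, so its trace is at most $1/h$. Use the first bound of \eqref{eq:gprime} on $\Pi$ and the second on $I-\Pi$:
\[
\Tr[g_h'(Y_h)M_1]\le9+\log(1+4^nh^3)\le C\beta_h.
\]
By \eqref{eq:grad}, $\Tr(\nabla_h\sigma)\le C\beta_h$. Lemma~\ref{lem:weights}(a) now gives
\[
\norm{a_h^{-1/2}E}_2^2\le\Tr(b_h^{-1}\sigma)=\Tr\sigma+\Tr(\nabla_h\sigma)/\beta_h\le C.\qedhere
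\]
\end{proof}

Now fix a second channel $\Lambda'$. Put $\Delta=\Lambda'-\Lambda$ and $\Gamma_\tau=\Lambda+\tau\Delta$ for $\tau\in[0,1]$. Define
\[
\kappa_h(\tau)=-\frac{d^2}{d\tau^2}\mathcal E_h(a_h,\Gamma_\tau),\qquad
B_h=\int_0^1(1-\tau)\kappa_h(\tau)\,d\tau,\qquad B=\sum_hh^{-3/4}B_h.
\]
The weights do not vary with $\tau$. By Taylor's formula, $B$ is the Bregman divergence
\[
B=\psi(\Lambda',z)-\psi(\Lambda,z)-\partial_\Lambda\psi(\Lambda,z)[\Delta].
\]

\begin{lemma}[Curvature at one scale]\label{lem:scale}
Fix a scale $h$ and $\tau\in[0,1]$. Let $W$ be Hermitian with $\norm W\le1$ and $\rank W\le2^{9h}$, and let $Q$ be a projection with $W=QWQ$. For $d\times d$ matrices $Z_1,Z_2$ with $\norm{Z_i}_2\le1$, put
\[
\alpha_i=\norm{a_h^{-1/2}Z_i}^2,\quad\mu_i=\Tr[W^2\Gamma_\tau(Z_iZ_i^*)],\quad\nu=\rank(Z_2)\,\norm{Q\Gamma_\tau(Z_1Z_1^*)Q}.
\]
Then
\begin{align}
|\Tr[W\Delta(Z_2Z_1^*)]|^2&\le C\kappa_h(\tau)\Bigl(\alpha_2\mu_1+\alpha_1\mu_2+\frac1h\Bigr),\label{eq:diag}\\
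|\Tr[W\Delta(Z_2Z_1^*)]|^2&\le C\kappa_h(\tau)\Bigl(\frac{1+\alpha_2}h+2^{h/4}(\alpha_1+\nu)\Bigr).\label{eq:cross}
\end{align}
\end{lemma}

\begin{proof}
Write $a=a_h$, $s=s_h$ and $K=K_{\Gamma_\tau}$. Set
\[
X=\widehat a^{1/2}K\widehat a^{1/2},\qquad\dot X=\widehat a^{1/2}K_\Delta\widehat a^{1/2},\qquad A=W\ot\overline{a^{-1/2}Z_1Z_2^*a^{-1/2}}.
\]
By \eqref{eq:choi}, $\Tr(A\dot X)=\Tr[W\Delta(Z_2Z_1^*)]$. In an eigenbasis of $X$, with eigenvalues $x_i\ge0$,
\[
\kappa_h(\tau)=\sum_{i,j}k(x_i,x_j)|\dot X_{ij}|^2,\qquad k(x,y)=\int_s^h\frac{du}{(x+u)(y+u)}.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|\Tr(A\dot X)|^2\le\kappa_h(\tau)\sum_{i,j}\frac{|A_{ij}|^2}{k(x_i,x_j)}.
\end{equation}

\emph{Kernel bounds.} Let $v=y+s$ and $u_0=\min\{v,h/2\}$. Integrating only over $[u_0,2u_0]\subseteq[s,h]$ gives
\begin{equation}\label{eq:k1}
\frac1{k(x,y)}\le\frac{(x+2u_0)(y+2u_0)}{u_0}\le6\Bigl(s+x+y+\frac{xy}h\Bigr).
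\end{equation}
We also have
\begin{equation}\label{eq:k2}
\frac1{k(x,y)}\le\frac{24x}h+12\cdot2^{h/4}(y+s)(1+x).
\end{equation}
Indeed, if $2^{h/4}v\le\min\{x,1\}$, then the integrand is at least $1/(4xu)$ on $[v,2^{h/4}v]\subseteq[s,h]$, so $k\ge h\log2/(16x)$. Otherwise $x\le(1+x)\min\{x,1\}\le2^{h/4}v(1+x)$, and \eqref{eq:k2} follows from \eqref{eq:k1}.

\emph{Moment bounds.} For $p,q\in\{0,1\}$, let $S_{pq}=\sum_{i,j}x_i^px_j^q|A_{ij}|^2$. By \eqref{eq:floor},
\[
sS_{00}=s\norm A_2^2\le2^{-3h}h^2.
\]
Since $AA^*\preceq\alpha_2W^2\ot\overline{a^{-1/2}Z_1Z_1^*a^{-1/2}}$, equation \eqref{eq:choi} gives
\[
S_{10}=\Tr(XAA^*)\le\alpha_2\mu_1\le\alpha_2.
\]
Symmetrically, $S_{01}\le\alpha_1\mu_2\le\alpha_1$.

For the last moment, let $\Omega_i=\widehat Z_i^*K\widehat Z_i\succeq0$, so that $\Tr_{\rm in}\Omega_i=\Gamma_\tau(Z_iZ_i^*)$. Then
\[
S_{11}=\Tr(XAXA^*)=\Tr(\Omega_1\Omega'),\qquad\Omega'=(W\ot I)\Omega_2(W\ot I).
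\]
Both factors are positive semidefinite with trace at most $1$, so $S_{11}\le1$. Let $(e_j)$ be an orthonormal basis of the range of $Z_2^{\mathsf T}$, and put $p_j=Q\ot\proj{e_j}$. The matrix $\Omega'$ is supported on $p=\sum_jp_j$. Each block $p_j\Omega_1p_j$ has norm at most $\norm{Q(\Tr_{\rm in}\Omega_1)Q}$. By (F1), $\norm{p\Omega_1p}\le\nu$, and hence $S_{11}\le\nu$.

Inserting \eqref{eq:k1} into \eqref{eq:cs}, with $S_{11}\le1$, gives \eqref{eq:diag}. Inserting \eqref{eq:k2}, with $S_{11}\le\nu$, gives \eqref{eq:cross}.
\end{proof}

\begin{theorem}[Fixed-point curvature]\label{thm:curv}
There is a universal constant $C_1$ such that, for every channel $\Lambda'$ and every effect $0\preceq G\preceq I$,
\[
\bigl|\Tr[G(\Lambda'(\rho)-\rho)]\bigr|\le C_1\bigl(\sqrt B+h_*^{3/4}B\bigr).
\]
\end{theorem}

\begin{proof}
The left side is $|\Tr[G\Delta(\rho)]|$. We divide $G$ among the scales.

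\emph{Decomposition.} For each scale, let $E_h,F_h,P_h$ come from Lemma~\ref{lem:split} with $n=h$. Let $P_h'$ be the spectral projection of $(\Lambda+\Lambda')(F_hF_h^*)$ for eigenvalues above $4^{-h}$. Its rank is at most $2\cdot4^h$. Let $Q_h$ project onto the orthogonal complement of the ranges of all $P_k$ and $P_k'$ with scales $k\le h$. The $Q_h$ decrease, and $\rank(I-Q_h)\le4^{h+1}$. Set $Q_{4h_*}=0$ and
\[
W_0=G-Q_4GQ_4,\qquad W_h=Q_hGQ_h-Q_{4h}GQ_{4h}.
\]
Then $G=W_0+\sum_hW_h$ and $W_h=Q_hW_hQ_h$. Each piece is a difference of two effects, so it has norm at most $1$. For $h<h_*$,
\[
\rank W_h\le2\rank(Q_h-Q_{4h})\le2\cdot4^{4h+1}\le2^{9h}.
\]
Also $\rank W_{h_*}\le d\le2^{h_*}$ and $\rank W_0\le2^{11}$.

For $W_0$, apply \eqref{eq:diag} at scale $4$ with $Z_1=Z_2=\rho^{1/2}$, and use Lemma~\ref{lem:cover}. Integrating against $1-\tau$ gives $|\Tr[W_0\Delta(\rho)]|\le C\sqrt{B_4}$.

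\emph{One piece.} Fix $h$ and drop it from $E,F,W,Q$. Put $\theta=\log h/h$ and
\[
\zeta=|\Tr[W\Delta(\rho)]|+|\Tr[W^2\Delta(EE^*)]|.
\]
By \eqref{eq:floor} and Lemmas~\ref{lem:split} and \ref{lem:cover},
\[
\norm{a_h^{-1/2}F}^2\le h2^{-h/2},\qquad\norm{a_h^{-1/2}E}\le\norm{a_h^{-1/2}\rho^{1/2}}+\norm{a_h^{-1/2}F}\le C.
\]
We have $W^2\preceq Q\preceq I-P_h$ and $Q\preceq I-P_h'$. So for every $\tau\in[0,1]$,
\[
\Tr[W^4\Gamma_\tau(EE^*)]\le\Tr[W^2\Gamma_\tau(EE^*)]\le C\theta+\zeta,\qquad\rank(E)\,\norm{Q\Gamma_\tau(FF^*)Q}\le2^{-h}.
\]
Expand $\rho=EE^*+FF^*+EF^*+FE^*$. Lemma~\ref{lem:scale} gives
\begin{align*}
|\Tr[W\Delta(EE^*)]|^2+|\Tr[W^2\Delta(EE^*)]|^2&\le C(\theta+\zeta)\kappa_h(\tau),\\
|\Tr[W\Delta(FF^*)]|^2&\le C\kappa_h(\tau)/h,\\
|\Tr[W\Delta(EF^*)]|^2&\le C\kappa_h(\tau)/h.
\end{align*}
The first line is \eqref{eq:diag} for $W$ and for $W^2$, and the second is \eqref{eq:diag} for $W$. The third is \eqref{eq:cross} with $Z_1=F$ and $Z_2=E$. The $FE^*$ term is the complex conjugate of the $EF^*$ term.

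Hence $\zeta^2\le C(\theta+\zeta)\kappa_h(\tau)$ for every $\tau$. Integrating against $1-\tau$ gives $\zeta^2\le C(\theta+\zeta)B_h$, and therefore
\[
|\Tr[W_h\Delta(\rho)]|\le\zeta\le C\Bigl(\sqrt{\frac{B_h\log h}h}+B_h\Bigr).
\]

\emph{Summation.} By Cauchy--Schwarz,
\[
\sum_h\sqrt{\frac{B_h\log h}h}\le\sqrt B\,\Bigl(\sum_hh^{-1/4}\log h\Bigr)^{1/2}\le C\sqrt B.
\]
Finally, $\sum_hB_h\le h_*^{3/4}B$ and $B_4\le CB$.
\end{proof}

\paragraph{Where the logarithm is saved.}
The Splitting Lemma is used twice at each scale. With $n=\sqrt h$, it shows that weights costing $d\sqrt h\log^2h$ in range already cover the fixed state. With $n=h$, it shows that the piece $W_h$ needs only a fraction $\log h/h$ of the usual curvature. The coefficient $h^{-3/4}$ makes both resulting series converge.

\section{Optimal coherent swap regret}

\begin{theorem}[Coherent swap regret upper bound]\label{thm:upper}
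For $\eta\le1/(2C_1h_*^{3/4})$, reweighted fixed-point Choi descent satisfies
\[
\CReg_T\le\frac{(C_0+2)d}\eta+\frac{C_1^2}2\eta T
\]
on every sequence of effects. With $\eta=\min\{\sqrt{d/T},1/(2C_1h_*^{3/4})\}$,
\[
\CReg_T\le C\bigl(\sqrt{dT}+d\log^{3/4}d\bigr).
\]
\end{theorem}

\begin{proof}
Let $V_t=\mathcal L_t(\Lambda_t,z_t)$ be the saddle value. By Lemma~\ref{lem:range}, $V_1\le C_0d$ and $V_{T+1}\ge\eta\CReg_T-2d$.

Fix $t$ and a channel $\Lambda'$. Let $B$ be the Bregman divergence of the previous section for $(\Lambda,z)=(\Lambda_t,z_t)$. First-order optimality of $\Lambda_t$ gives $\mathcal L_t(\Lambda',z_t)\le V_t-B$. By Theorem~\ref{thm:curv},
\begin{align*}
\mathcal L_{t+1}(\Lambda',z_t)&\le V_t-B+\eta\Tr[G_t(\Lambda'(\rho_t)-\rho_t)]\\
&\le V_t-\frac B2+\eta C_1\sqrt B\le V_t+\frac{C_1^2\eta^2}2.
\end{align*}
Thus $V_{t+1}\le\max_{\Lambda'}\mathcal L_{t+1}(\Lambda',z_t)\le V_t+C_1^2\eta^2/2$. Sum over $t$ and divide by $\eta$.
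\end{proof}

The additive term matters only for $T<d\log^{3/2}d$. For these horizons we use the algorithm of \cite{DDFG,PR}.

\begin{lemma}[Tree learner]\label{lem:tree}
If $M\ge2$ and $D\ge1$ are integers with $M^{D+1}\le T$, a deterministic learner achieves
\[
\CReg_T\le T\Bigl(\frac1D+2\sqrt{\frac{\log d}M}+\frac1M\Bigr).
\]
\end{lemma}

\begin{proof}
Discard fewer than $M^D\le T/M$ final rounds, at cost at most $1$ each, so that the horizon is divisible by $M^D$. For $0\le\ell\le D$, divide time into $\ell$-blocks of length $M^\ell$. Let $S_\ell\in[0,T]$ be the sum over $\ell$-blocks $J$ of $\lambda_{\max}(\sum_{t\in J}G_t)$.

For $\ell<D$, learner $\ell$ restarts (F4) on each $(\ell+1)$-block and treats the average effect of each $\ell$-block as one round. It earns at least $S_{\ell+1}-2T\sqrt{\log d/M}$. Its state is constant on $\ell$-blocks, so any channel applied to its play earns at most $S_\ell$. Play the average of the $D$ learners. The gain of each channel is linear in the play, and the differences $S_\ell-S_{\ell+1}$ telescope.
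\end{proof}

For the lower bound we use only diagonal effects and the channels
\[
\Lambda_\phi(X)=\sum_x\langle x|X|x\rangle\,\proj{\phi(x)},\qquad\phi:[d]\to[d].
\]

\begin{lemma}[Lower bound from a tree]\label{lem:lower}
Let $D\ge1$ and $M_1,\dots,M_D\ge2$ be integers. Put $N=M_1\cdots M_D$ and $R_\ell=(\ell+1)^2$. If
\begin{equation}\label{eq:count}
N\Bigl(2+\sum_{\ell=1}^D\frac{1+R_\ell^{M_\ell-1}}{M_1\cdots M_\ell}\Bigr)\le d,
\end{equation}
then $\mathfrak R_T(d)\ge cT\min\{1/D,\lceil T/N\rceil^{-1/2}\}$.
\end{lemma}

\begin{proof}
\emph{Actions.} Take an ordered tree of depth $D$ with root $o$, in which a node of height $\ell\ge1$ has $M_\ell$ children. Each such node $v$ is an action and also owns a set $S_{v,1}$ of $R_\ell^{M_\ell-1}$ \emph{relay} actions. Each leaf $y$ has two actions $y^+,y^-$. The total is the left side of \eqref{eq:count}. Identify the actions with basis vectors, and let $p_t$ be the diagonal of $\rho_t$.

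\emph{Comparator.} Independently for each $v$, and for $1\le k<M_\ell$, let $S_{v,k+1}$ be a uniformly random subset of $S_{v,k}$ of size $|S_{v,k}|/R_\ell$. The last set is a singleton. Give each leaf an independent uniform sign $\sigma_y$, and call $y^{\sigma_y}$ the action of that leaf.

Let $\phi$ send $v$ to the element of $S_{v,M_\ell}$. Let it send a relay $x$ of $v$ to the action of child number $\max\{k:x\in S_{v,k}\}$. Let it send $y^\pm$ to $y^{\sigma_y}$, and fix any unused basis vectors.

\emph{Payoffs.} Put
\[
n=\lceil T/N\rceil,\qquad\eps=\frac1{60}\min\{1/D,n^{-1/2}\},\qquad\gamma=\frac1{10D}.
\]
Define $\alpha_D=1$ and $(1-1/R_\ell)\alpha_{\ell-1}=\alpha_\ell+2/D$. Since $\prod_{\ell\ge1}(1-1/R_\ell)=1/2$, we have $\alpha_0\le6$.

Visit the leaves from left to right for $n$ rounds each, stopping at time $T$. Let $y$ be the leaf of round $t$. If an ancestor $v$ of height $\ell$ reaches $y$ through child $k$, set $u_t(v)=\alpha_\ell$, and set $u_t=\alpha_\ell+1/D$ on $S_{v,k}$. Set $u_t(y^\pm)=\alpha_0$, and $u_t=0$ elsewhere. Draw a fresh sign $\xi_t$ with mean $\eps\sigma_y$, and let
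\[
f_t=\frac{\eps D}2u_t+\xi_t(\mathbf1_{y^+}-\mathbf1_{y^-}),\qquad G_t=\operatorname{diag}\Bigl(\frac{1+f_t}3\Bigr).
\]
These are effects, and they do not depend on the learner.

\emph{Gain.} Let $\mathcal F_t$ be generated by the learner's coins, the signs $\xi_1,\dots,\xi_{t-1}$, and the sets $S_{v,k}$ for which child $k$ of $v$ has been entered in round $t$ or earlier. It determines $p_t$ and $u_t$. Every non-leaf action $x$ with $u_t(x)>0$ satisfies
\[
\E[u_t(\phi(x))\mid\mathcal F_t]\ge u_t(x)+1/D.
\]
For a node, this holds because $\phi(v)\in S_{v,k}$. For a relay, it holds because $x\in S_{v,k}$ is sent to child $k$ with conditional probability at least $1-1/R_\ell$.

Put $m_t=\E[\sigma_y\mid\mathcal F_t]$ and
\[
e_t(x)=\E\bigl[(1-\gamma)f_t(\phi(x))+\gamma f_t(o)-f_t(x)\mid\mathcal F_t\bigr].
\]
The map $\phi$ never takes the value $y^{-\sigma_y}$, so the noise in $f_t(\phi(x))$ has nonnegative conditional mean. There are three cases.
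\begin{itemize}[leftmargin=2em]
\item If $u_t(x)=0$, then $e_t(x)\ge\gamma\eps D/2=\eps/20$.
\item If $u_t(x)>0$ and $x\ne y^\pm$, then $e_t(x)\ge\frac{\eps D}2\bigl(\frac{1-\gamma}D-5\gamma\bigr)\ge\eps/20$.
\item If $x=y^\pm$, then $e_t(x)\ge(1-\gamma)\eps-\eps|m_t|-5\gamma\eps D/2\ge\eps/20-\eps|m_t|$.
\end{itemize}
The quantity $\E|m_t|$ is the total variation distance between the laws of the earlier signs at this leaf under $\sigma_y=\pm1$. There are at most $n$ such signs, each with relative entropy at most $4\eps^2$. Pinsker's inequality gives $\E|m_t|\le\eps\sqrt{2n}\le1/40$. Thus $\E\sum_xp_t(x)e_t(x)\ge\eps/40$.

The regret is at least any convex combination of the gains of $\Lambda_\phi$ and of replacement by $o$. Its expectation is therefore at least $\eps T/120$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} It suffices to attain each of the three terms of $r(d,T)$ up to a constant. The bound $T$ is trivial.

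For the second term, first let $T\le d^2$ and take $M=\lceil\log^3(8d)\rceil$. If $T<M^3$, the trivial bound suffices. Otherwise apply Lemma~\ref{lem:tree} with $D=\lfloor\log_MT\rfloor-1\ge\frac13\log_MT$, and note that $\sqrt{\log d/M}$ and $1/M$ are at most $2/\log(2T)$. If $T>d^2$, Theorem~\ref{thm:upper} gives regret at most $CT^{3/4}\le CT/\log(2T)$.

The bound $C\sqrt{dT}$ is trivial for $T\le d$, and follows from Theorem~\ref{thm:upper} for $T\ge d\log^{3/2}d$. Between these values,
\[
\frac{T\log\log(8d)}{\log(2T)}\le\sqrt{dT}\;\frac{\log^{3/4}d\,\log\log(8d)}{\log(2d)}\le C\sqrt{dT}.
\]

\emph{Lower bound.} Let $d_0$ be a large universal constant. If $d<d_0$, choose each $G_t$ independently and uniformly from $\proj1$ and $\proj2$. The learner earns at most $T/2$ in expectation, while the better of the two replacements earns at least $T/2+c\sqrt T$. This suffices, so assume $d\ge d_0$.

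Suppose $T\ge d^{1/4}$. Whenever $2\le M_\ell\le1+\lceil\sqrt\ell\,\rceil$ for all $\ell$, the bracket in \eqref{eq:count} is at most
\[
C_2=2+\sum_{\ell\ge1}2^{-\ell}\bigl(1+(\ell+1)^{2\lceil\sqrt\ell\,\rceil}\bigr)<\infty.
\]
Take $M_\ell=1+\lceil\sqrt\ell\,\rceil$ for as long as the product $N'$ stays at most $d/C_2$. If $N'<d/(2C_2)$, add one more level with $\lfloor d/(C_2N')\rfloor$ children. Then $d/(2C_2)\le N\le d/C_2$. Also $\sqrt{(D-1)!}\le d$, so $D\le C\log d/\log\log d$. Lemma~\ref{lem:lower} gives
\[
\mathfrak R_T(d)\ge c\min\Bigl\{\frac{T\log\log d}{\log d},\sqrt{dT}\Bigr\}\ge c\,r(d,T).
\]

Suppose $T<d^{1/4}$. Take every $M_\ell$ equal to $M=\lceil\sqrt{\log d}\,\rceil$, and let $D=\max\{1,\lceil\log_MT\rceil\}$. Then $T\le N\le MT$ and $D\le\log d$. The left side of \eqref{eq:count} is at most $MT(3+(D+1)^{2M})\le d^{1/4+o(1)}\le d$. Lemma~\ref{lem:lower} gives $\mathfrak R_T(d)\ge cT/D\ge c\,r(d,T)$.
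\end{proof}

The qualitative conclusion of \cite{Sarkar} therefore survives the correction and extends to every horizon. Measurement-and-preparation deviations are as hard as all channels, up to a universal constant.

\section{Learning separable quantum correlated equilibria}

Let player $i$ hold $\C^{d_i}$ and have a payoff effect $U_i$ on the joint system. A separable state $\omega$ is an \emph{$\eps$-approximate separable quantum correlated equilibrium} if no player $i$ can raise $\Tr(U_i\omega)$ by more than $\eps$ with a channel on its own register.

\begin{corollary}[Decentralized convergence]\label{cor:eq}
Let $d=\max_id_i$ and $0<\eps<1$. If every player runs the learner of Theorem~\ref{thm:main} for
\[
T\ge\min\bigl\{Cd/\eps^2,\ (\log(8d))^{C/\eps}\bigr\}
\]
rounds, then $\omega=\frac1T\sum_t\bigotimes_i\rho_{i,t}$ is an $\eps$-approximate separable quantum correlated equilibrium.
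\end{corollary}

\begin{proof}
Player $i$ observes the effect $G_{i,t}$ defined by $\Tr(G_{i,t}\sigma)=\Tr[U_i(\sigma\ot\rho_{-i,t})]$. By linearity, its best gain at $\omega$ equals its coherent swap regret divided by $T$. This is at most $Cr(d,T)/T$, which is at most $\eps$ when the constant in the statement is large enough.
\end{proof}

\section{Computational remarks}

As in \cite{Sarkar}, the guarantee is stated in a convex-optimization model. A round of the main algorithm solves one convex-concave problem in $O(d^4)$ real variables and one fixed-point problem. We assume exact solutions and make no claim about bit complexity. The constants have not been optimized.

\section{Scope and future directions}

The proof uses complete positivity, both for the Choi matrix and in the Splitting Lemma. It does not determine the regret against all positive trace-preserving maps. It also uses full information and mixed states. A learner restricted to pure states can still use superpositions, and it would be interesting to know whether it can beat Ito's bound for classical pure actions.

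\section{Conclusion}

The factor $\sqrt{\log d}$ in the entropic bound pays for curvature at all inputs. Curvature at the fixed points of the current channel is enough, and it can be obtained with range $O(d)$. This gives regret $O(\sqrt{dT})$ against all quantum channels and, together with the tree bounds, the minimax rate for every $d$ and $T$.

\end{document}
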